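\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cs}{C^\star}
\newcommand{\xs}{x^\star}
\newcommand{\om}{\overline{m}}
\newcommand{\um}{\underline{m}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Int}{\mathrm{Int}}

\title{Discontinuous recovery threshold for a rare community in constant-degree Euclidean random graphs:\\ three dimensions are necessary and sufficient}
\author{Claude}
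\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the recovery of one hidden community in a spatial network of constant average degree. Vertices form a Poisson process of intensity $\lambda$ in dimension $d$, and each belongs to the community with probability $\rho$. Every pair within unit distance carries an observation, with law $P$ if both vertices are members and law $Q$ otherwise. We take $P\neq Q$ fixed, with finite $\chi^2$-divergence. This two-community Geometric Hidden Community Model includes the geometric planted dense subgraph and submatrix localization problems. Without geometry, the optimal error for a rare community falls in an all-or-nothing fashion. We show that the dimension decides whether this jump survives. For $d\le2$, the limiting minimum mean squared error is continuous in $\lambda$ for every $\rho$. For $d\ge3$ and every sufficiently small fixed $\rho$, it jumps at a single intensity $\lambda_c$ from within $\delta$ of its trivial value to within $\delta$ of zero, where $\delta\to0$ as $\rho\to0$. We find $\lambda_c$ to leading order. In the same setting, we show that just above the threshold a local algorithm can recover the community if it sees a distance of order $1/(\lambda-\lambda_c)$, and that this order is necessary. The main tool is a Peierls argument that needs no symmetry between the two phases and no decay of correlations within them.
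\end{abstract}

\section{Introduction}

A basic task in network inference is to find a small group of vertices whose mutual interactions differ from the background. In the hidden community problem, every pair of vertices yields an independent measurement, with law $P$ inside the group and law $Q$ elsewhere. Bernoulli measurements give the planted dense subgraph (PDS) problem, and Gaussian measurements give submatrix localization (SL). When the group is a small fraction of the network, more data does not help gradually. In Gaussian models the optimal error stays close to that of guessing up to a critical point, and then drops almost to zero \cite{LM,BMR,NWZ}. A discontinuity is also predicted for sparse PDS \cite{Montanari}. This all-or-nothing behavior is a central feature of the problem.

In many networks, measurements exist only between nearby vertices. The Geometric Stochastic Block Model \cite{SB,ABS} and the more general Geometric Hidden Community Model (GHCM) \cite{ghcm} describe this situation by placing the vertices in Euclidean space.

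Sharp exact recovery thresholds are known for these models at logarithmic degree \cite{GNW,ghcm,GJ,HOS}. Gaudio and Guan \cite{GG} obtained the threshold for geometric PDS and SL, by exploring space through the hidden community itself. The exact recovery threshold is set by the few vertices that are hardest to label. The bulk of the community becomes recoverable much earlier, at constant degree, and far less is known there. Abbe, Baccelli and Sankararaman \cite{ABS} established a phase transition for two symmetric communities. For geometric PDS and SL, we know of no earlier result that decides whether there is a sharp threshold at constant degree.

In this paper, we answer this question for a rare community in every dimension. In dimensions one and two, the optimal error is a continuous function of the density of vertices. In dimension three and higher, it has an all-or-nothing jump. We locate the jump, and we find the rate at which the range needed by local algorithms diverges there.

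\section{Model and Main Results}

We use the two-community model of \cite{GG} with visibility radius one and labels $\{0,1\}$. After rescaling, the radius $(\log n)^{1/d}$ of \cite{GG} corresponds to an intensity of order $\log n$.

\begin{definition}[Constant-degree GHCM]
Fix $d\ge1$, $\lambda>0$, $\rho\in(0,1)$ and distributions $P,Q$ on $\R$.
\begin{enumerate}
\item The vertex set $V$ is a Poisson process of intensity $\lambda$ on the $d$-dimensional torus of volume $n$.
\item The labels $\xs(u)$ are independent Bernoulli$(\rho)$ variables. The community is $\cs=\{u:\xs(u)=1\}$.
\item Distinct vertices are \emph{visible} to each other, written $u\sim v$, if $\|u-v\|\le1$. Visible pairs carry conditionally independent observations $Y_{uv}$, with law $P$ if $u,v\in\cs$ and law $Q$ otherwise.
\end{enumerate}
We observe $G=(V,Y)$ and know the parameters. The model on $\R^d$ is defined in the same way.
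\end{definition}

Throughout, $P$ and $Q$ are fixed and satisfy
\begin{equation}\label{eq:assume}
P\neq Q,\qquad P\ll Q,\qquad \chi:=\chi^2(P\|Q)<\infty .
\end{equation}
We write $\ell=dP/dQ$ and $D=\E_P\log\ell\in(0,\infty)$. Condition \eqref{eq:assume} holds for SL, where $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$ with $\mu\ne0$. It also holds for PDS, where $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$ with $0<q<p\le1$. We measure accuracy by
\[
\mmse_n(\lambda)=\frac{1}{\lambda n\rho(1-\rho)}\,\E\sum_{u\in V}\big(\xs(u)-\E[\xs(u)\mid G]\big)^2 ,
\]
so that ignoring the observations gives the value $1$.

\begin{definition}[Local and genie-aided errors]
In the model on $\R^d$, add a vertex $o$ at the origin, and let $\Lambda_s=[-s/2,s/2]^d$. Let $p_s^-$ be the posterior probability of $\xs(o)=1$ given the vertices and observations inside $\Lambda_s$. Let $p_s^+$ be its posterior probability given $G$ and all labels outside $\Lambda_s$. Set
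\[
\om_s(\lambda)=\frac{\E(\xs(o)-p_s^-)^2}{\rho(1-\rho)},\qquad
\um_s(\lambda)=\frac{\E(\xs(o)-p_s^+)^2}{\rho(1-\rho)} .
\]
As $s\to\infty$, these decrease to a limit $\om(\lambda)$ and increase to a limit $\um(\lambda)$, respectively.
\end{definition}

Both $p_s^-$ and $p_s^+$ depend only on what lies in $\Lambda_{s+2}$. Hence $\um_s\le\mmse_n\le\om_s$ for large $n$, and
\begin{equation}\label{eq:sandwich}
\um(\lambda)\le\liminf_n\mmse_n(\lambda)\le\limsup_n\mmse_n(\lambda)\le\om(\lambda).
\end{equation}
For the same reason, $\om_s$ and $\um_s$ are continuous in $\lambda$. By thinning, they are nonincreasing in $\lambda$.

On the complete graph, Hajek, Wu and Xu \cite{HWX} showed under regularity conditions that almost exact recovery of a community of size $K=\rho n$ has its threshold at $KD=2\log(1/\rho)$. In our model a vertex sees $\lambda\rho\nu_d$ members on average, where $\nu_d$ is the volume of the unit ball. This suggests the intensity
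\[
\lambda_0=\frac{2H}{\rho\,\nu_d D},\qquad\text{where } H=\log(1/\rho).
\]
The question is whether, with $\rho$ held fixed, there is a true discontinuity near $\lambda_0$. In low dimension there is none.

\begin{theorem}\label{thm:low}
Assume \eqref{eq:assume} and let $d\in\{1,2\}$. For every $\rho\in(0,1)$ and every $\lambda>0$, we have $\om(\lambda)=\um(\lambda)=\lim_n\mmse_n(\lambda)$. This function of $\lambda$ is continuous and takes every value in $(0,1)$.
\end{theorem}

Our main result is that the opposite happens from dimension three on.

\begin{theorem}\label{thm:high}
Assume \eqref{eq:assume} and let $d\ge3$. There are $\rho_0,C>0$, depending only on $d,P,Q$, with the following property. For every $\rho<\rho_0$ there is $\lambda_c$ with $|\lambda_c/\lambda_0-1|\le H^{-1/4}$ such that, with $\delta=CH^{-1/(2d)}$,
\begin{enumerate}
\item[(a)] $\um(\lambda)\ge1-\delta$ for every $\lambda<\lambda_c$;
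\item[(b)] $\om(\lambda)\le\delta$ for every $\lambda>\lambda_c$;
\item[(c)] $\om(\lambda_c)\ge1-\delta$ and $\um(\lambda_c)\le\delta$.
\end{enumerate}
\end{theorem}

By \eqref{eq:sandwich}, parts (a) and (b) say that the optimal error on large tori jumps from at least $1-\delta$ to at most $\delta$. Part (c) says that at the threshold no local algorithm is useful, while a genie who reveals only arbitrarily distant labels makes recovery almost perfect. The last result gives the range that an algorithm needs near $\lambda_c$.

\begin{theorem}\label{thm:radius}
In the setting of Theorem \ref{thm:high}, let $\lambda=(1+h)\lambda_c$ with $0<h\le H^{-1/4}/4$. After enlarging $C$, for every $s\ge1$,
\[
1-\delta-Chs\;\le\;\om_s(\lambda)\;\le\;\delta+\frac{CH}{hs}.
\]
\end{theorem}

Thus, for fixed small $\rho$, the necessary and sufficient range is of order $1/(\lambda-\lambda_c)$.

The role of the dimension is the one predicted by Imry and Ma \cite{IM} for disordered magnets. A region of side $s$ can gain order $s^{d/2}$ from a favorable fluctuation of the data, while its boundary costs order $s^{d-1}$. Theorem \ref{thm:low} adapts the rounding argument of Aizenman and Wehr \cite{AW} to a setting where the disorder is generated by the labels. El Alaoui and Montanari \cite{EAM} showed that local algorithms are optimal on amenable graphs for almost every amount of side information. Lemma \ref{lem:area} is a version of their argument, and Theorems \ref{thm:low} and \ref{thm:high} show when exceptional parameter values exist in our model. First-order transitions in planted spin models on lattices were discussed in the physics literature in \cite{KZ}.

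For $d\ge3$, the proofs of order in the random field Ising model \cite{BK,DZ} use the symmetry between its two phases, and the extension in \cite{CZLZ} assumes a local symmetry. Our two phases, ``recovered'' and ``not recovered,'' are unrelated, and neither has a tractable posterior. The key observation is that Bayes' rule can replace the symmetry. The chain rule splits the log-likelihood into a sum over blocks, and partial sums bound the partition function of a region of any shape. We show that these sums fluctuate much less than the cost of an interface. It follows that the two phases cannot share the torus, at any intensity near $\lambda_0$. We borrow the use of a forbidden gap to prove a jump from \cite{KS}, the summation over scales from \cite{Chalker,FFS}, a lattice animal bound from \cite{CGGK,Martin}, and the hole-filling device from \cite{Widman}. The forms that we need are proved below.

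\section{Local Recovery Algorithm for the Constant-Degree GHCM}

For disjoint finite sets of vertices $x$ and $S$, let $e(x)$ count the visible pairs inside $x$, and let $e(x,S)$ count those between $x$ and $S$. Let $L(x)$ and $L(x,S)$ be the products of $\ell(Y_{uv})$ over the same pairs. For a region $A$, let $V_A$, $\cs_A$, $\xs_A$ and $Y_A$ be the vertices, members, labels and observations inside $A$. For bounded $A$ and a disjoint region $B$, define
\begin{gather*}
\pi_A(x)=\rho^{|x|}(1-\rho)^{|V_A|-|x|},\qquad
Z_A(S)=\sum_{x\subset V_A}\pi_A(x)L(x)L(x,S),\\
\Phi(A,B)=\log Z_A(\cs_B),\qquad \Phi(A)=\log Z_A(\emptyset).
\end{gather*}
The term $x=\emptyset$ shows that $Z_A>0$. All densities below are conditional on $V$, and densities of observations are relative to products of $Q$. Given $\xs_B$, the observations inside $A$ and between $A$ and $B$ have density $Z_A(\cs_B)$. The posterior law of $\cs_A$ given these data is proportional to the terms of that sum.

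\begin{algorithm}[h]
\caption{Local recovery with range $s$}\label{alg}
\begin{algorithmic}[1]
\Require $G$ and $s\ge1$.
\For{$u\in V$}
\State Set $A=u+\Lambda_s$ and $p_u=Z_A(\emptyset)^{-1}\sum_{x\subset V_A,\,x\ni u}\pi_A(x)L(x)$.
\EndFor
\State \Return $(p_u)_{u\in V}$ and $\widehat C=\{u:p_u>1/2\}$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} has error $\om_s(\lambda)$. Since $\min(p,1-p)\le2p(1-p)$, it also satisfies $\E|\widehat C\triangle\cs|\le2\om_s(\lambda)\E|\cs|$. For fixed parameters its expected runtime is $O(n)$, with a constant that is exponential in $\lambda s^d$.

We use three standard facts.

\begin{itemize}
\item[(F1)] Suppose that data are revealed in steps. Let $f_i$ be the true conditional density of step $i$, and let $g_i$ be any other conditional density, based on the data already revealed. Evaluated at the data, they satisfy $\E\prod_{i\in\mathcal S}g_i/f_i\le1$ for every fixed set $\mathcal S$ of steps. This follows by successive conditioning.
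\item[(F2)] We have $0\le\E[\Phi(A,B)-\Phi(A)]\le D\,\E e(\cs_A,\cs_B)$. Indeed, the difference is the conditional log-density of the observations between $A$ and $B$. Its mean is a Kullback--Leibler divergence, which can only increase if all labels are revealed.
\item[(F3)] Adding a vertex $u$ to $A$ changes $\Phi(A,B)$ by $\log(1-\rho)-\log(1-p_u)$, where $p_u$ is the posterior probability that $u\in\cs$. As in (F2), the mean change lies between $0$ and $D$ times the expected number of visible pairs in $\cs$ that contain $u$. Differentiating the Poisson weights shows that the derivative of $\E\Phi(A,B)$ in the intensity on $A$ is the integral of this mean over $u\in A$.
\end{itemize}

Let $\Lambda\subset\R^d$ be a cube of side $s\ge1$. For $u\in V_\Lambda$, let $p^-_{u,\Lambda}$ and $p^+_{u,\Lambda}$ be the posterior probabilities of $u\in\cs$ given $(V_\Lambda,Y_\Lambda)$ and given $(G,\xs_{\Lambda^c})$. As functions of the data, they do not depend on the intensity. Put
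\[
T_\Lambda=s^{-d}\sum_{u\in V_\Lambda}(p^+_{u,\Lambda}-p^-_{u,\Lambda})^2 .
\]

\begin{lemma}\label{lem:area}
Let $\E_{\lambda'}$ refer to intensity $\lambda'$ inside $\Lambda$ and $\lambda$ outside. There is $C=C(d,P,Q)$ such that, for every $\lambda_1>0$,
\begin{equation}\label{eq:area}
\int_0^{\lambda_1}\E_{\lambda'}[T_\Lambda]\,\frac{d\lambda'}{\lambda'}\le\frac{C\rho^2\lambda\lambda_1}{s}.
\end{equation}
Moreover, for $s\ge2$,
\begin{equation}\label{eq:area2}
\int_0^\lambda\big(\om_s(\lambda')-\um_s(\lambda')\big)\,d\lambda'\le\frac{C\rho\lambda^2}{(1-\rho)s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(\lambda')=\E_{\lambda'}[\Phi(\Lambda,\Lambda^c)-\Phi(\Lambda)]$. By (F2), $0\le f(\lambda')\le C\rho^2\lambda\lambda's^{d-1}$. The function $\Psi(p)=-\log(1-p)$ has $\Psi''\ge1$, and $p^-_{u,\Lambda}$ is a conditional expectation of $p^+_{u,\Lambda}$. So (F3) and the Mecke formula give
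\[
f'(\lambda')=\int_\Lambda\E_{\lambda'}\big[\Psi(p^+_{u,\Lambda})-\Psi(p^-_{u,\Lambda})\big]\,du\ge\frac{s^d}{2\lambda'}\E_{\lambda'}[T_\Lambda].
\]
Integrating proves \eqref{eq:area}.

Now take $\lambda'\le\lambda$ and $u\in\Lambda$. We have $\Lambda\subset u+\Lambda_{2s}$, and the process outside $\Lambda$ can be thinned to intensity $\lambda'$. Therefore $p^-_{u,\Lambda}$ has normalized error at least $\om_{2s}(\lambda')$, and $p^+_{u,\Lambda}$ has normalized error at most $\um_{2s}(\lambda')$. By orthogonality, $\E_{\lambda'}[T_\Lambda]\ge\lambda'\rho(1-\rho)(\om_{2s}-\um_{2s})(\lambda')$. This gives \eqref{eq:area2}.
\end{proof}

Call $\lambda$ \emph{regular} if $\om(\lambda)=\um(\lambda)$, and write $m(\lambda)$ for the common value. By \eqref{eq:area2}, almost every $\lambda$ is regular. A \emph{posterior sample} is a set $\widetilde C$ drawn from the law of $\cs$ given $G$, conditionally independently of $\cs$.

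\begin{lemma}\label{lem:overlap}
If $\lambda$ is regular, then $|\widetilde C\cap\cs|/(\lambda\rho n)\to1-(1-\rho)m(\lambda)$ in $L^2$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The mean equals $1-(1-\rho)\mmse_n(\lambda)$. By the Mecke formula, the second factorial moment of $|\widetilde C\cap\cs|$ is $\lambda^2\iint\E[\bP(u,v\in\cs\mid G)^2]\,du\,dv$.

Let $\epsilon_s=\|p_s^+-p_s^-\|_2$, which tends to zero by regularity. Write $p^\pm_{u,s}$ for these posteriors centered at $u$. If $u$ and $v$ are far apart relative to $s$, then $\bP(u,v\in\cs\mid G)=\E[\xs(v)p^+_{u,s}\mid G]$. In $L^2$, this is within $\epsilon_s$ of $p^-_{u,s}\bP(v\in\cs\mid G)$, and hence within $2\epsilon_s$ of $p^-_{u,s}p^-_{v,s}$. The last two factors are independent. The integrand is therefore $(\E(p_s^-)^2)^2+O(\epsilon_s)$. Since $\E(p_s^-)^2=\rho-\rho(1-\rho)\om_s$, letting $n\to\infty$ and then $s\to\infty$ shows that the variance vanishes.
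\end{proof}

\section{Proof of Continuity in Dimensions One and Two}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Fix $\lambda$. By forward and backward martingale convergence, $p_s^\pm\to p^\pm$ in $L^2$. Set
\[
g=\E(p^+-p^-)^2=\rho(1-\rho)\big(\om(\lambda)-\um(\lambda)\big),
\]
and suppose that $g>0$.

We first claim that $T_{\Lambda_s}\to\lambda g$ in probability when the intensity is $\lambda$ everywhere. If $u+\Lambda_t\subset\Lambda_s$, then the conditioning $\sigma$-fields are nested, and so
\[
\|p^\pm_{u,\Lambda_s}-p^\pm_{u,t}\|_2\le\|p^\pm-p^\pm_t\|_2 .
\]
Thus $T_{\Lambda_s}$ is close in $L^1$, for large $t$ and $s\gg t$, to $s^{-d}\sum_{u\in V_{\Lambda_s}}(p^+_{u,t}-p^-_{u,t})^2$. The latter is an average with a finite range of dependence, so it converges to $\lambda\E(p_t^+-p_t^-)^2$. Letting $t\to\infty$ proves the claim.

Fix $y>0$, and let $\lambda\le\lambda'\le\lambda+ys^{-d/2}$. Changing the intensity inside $\Lambda_s$ from $\lambda$ to $\lambda'$ has a likelihood ratio with second moment $\exp((\lambda'-\lambda)^2s^d/\lambda)\le e^{y^2/\lambda}$. By Cauchy--Schwarz, $\bP_{\lambda'}(T_{\Lambda_s}\le\lambda g/2)\to0$ uniformly over these $\lambda'$. So $\E_{\lambda'}[T_{\Lambda_s}]\ge\lambda g/4$ for large $s$. Applying \eqref{eq:area} with $\lambda_1=2\lambda$ gives
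\[
\tfrac18\,g\,y\,s^{-d/2}\le 2C\rho^2\lambda^2s^{-1}.
\]
For $d\le2$ this is false once $y$ is large. Hence $g=0$.

The function $\om=\inf_s\om_s$ is upper semicontinuous, and $\um=\sup_s\um_s$ is lower semicontinuous. Their common value $m$ is therefore continuous, and it equals $\lim_n\mmse_n$ by \eqref{eq:sandwich}.

As $\lambda\to0$, the vertex $o$ has no neighbors with probability tending to one, so $m(\lambda)\to1$. Next choose a set $E$ with $P(E)\ne Q(E)$. As $\lambda\to\infty$, the fraction of the observations at $o$ that lie in $E$ tends to $Q(E)+\rho(P(E)-Q(E))\xs(o)$. So $m(\lambda)\to0$.
\end{proof}

\section{Proof of the All-or-Nothing Transition}

From now on $d\ge3$, and $\rho$ is small. Constants $c,C$ depend only on $d,P,Q$. Set $\varepsilon=H^{-1/4}$, $\delta_0=H^{-1/(2d)}$ and $K=\lambda\rho\nu_d$. We work in the window $|\lambda/\lambda_0-1|\le2\varepsilon$, where
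\begin{equation}\label{eq:window}
|H-DK/2|\le2\varepsilon H\qquad\text{and}\qquad cH\le K\le CH .
\end{equation}

\subsection{Blocks}

Partition the torus into blocks of side $1/(2d)$. Since Theorems \ref{thm:high} and \ref{thm:radius} concern the model on $\R^d$, we may choose the torus so that the blocks are indexed by $\T=(\Z/N\Z)^d$, with $N=2^J$ as large as we like. We identify a set of blocks with its union.

A \emph{bond} is a pair of blocks that share a face, and connectedness refers to bonds. All vertices in the two blocks of a bond are visible to each other. Distances between blocks are measured in $\ell^\infty$, and visible vertices lie in blocks at distance at most $r=2d$. We write $A^{(i)}$ for the $i$-neighborhood of $A$, and $\partial A$ for the set of blocks outside $A$ that are joined to $A$ by a bond. For $f:\T\to\R$, let
\[
f(A)=\sum_{b\in A}f(b),\qquad \cM(f)=\max\big\{f(\Gamma)/|\Gamma|:\ \Gamma\text{ connected},\ 0\in\Gamma\big\}.
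\]
The count $n_b=|\cs_b|$ is Poisson with mean $\kappa$, where $cK\le\kappa\le K$. Let $\deg u$ be the number of members visible to $u$. An interface will cost order $K^2$ per block. The next lemma shows that the noise is only of order $K^{3/2}$. Fix $q=4d(d+1)$.

\begin{lemma}\label{lem:conc}
Let $A,B\subset\T$ be disjoint. Let $F$ be one of $\Phi(A,B)$, $\log\pi_A(\cs_A)$, $\log L(\cs_A)$ and $\log L(\cs_A,\cs_B)$. Then $\|F-\E F\|_q\le CK^{3/2}|A\cup B|^{1/2}$.
\end{lemma}

\begin{proof}
Split each block into $\lceil\kappa\rceil$ cells of equal volume. Let $F^{i}$ be the value of $F$ after the vertices of cell $i$ are deleted. Let $\Pi_i$ count the visible pairs in $\cs$ that have an endpoint in cell $i$. A cell holds at most one member on average, so $\|\Pi_i\|_q\le CK$. We claim that $\|F-F^i\|_q\le CK$.

For $F=\Phi(A,B)$, the variable $e^{F^i}$ is a marginal of the density $e^F$, so $\E e^{F^i-F}\le1$. For the other tail, condition on $V$, $\xs$ and the observations that do not touch cell $i$. Each remaining factor $\ell(Y_{uv})$ has mean $1+\chi$ if $u,v\in\cs$, and mean $1$ otherwise. So the conditional mean of $e^{F-F^i}$ is at most $(1+\chi)^{\Pi_i}$. These two bounds prove the claim for $\Phi(A,B)$.

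For $\log\pi_A(\cs_A)$, the change is at most $H$ per member and $2\rho$ per other vertex of the cell. For the last two choices, it is a sum of at most $\Pi_i$ independent copies of $\log\ell$ under $P$. These have all moments, because
\begin{equation}\label{eq:expmom}
\E_Pe^{|\log\ell|}\le\E_P\ell+\E_P\ell^{-1}\le2+\chi .
\end{equation}

Now reveal the cells in turn, each with its vertices, its labels and its observations to earlier cells. Step $i$ does not change the conditional mean of $F^i$. The $i$th martingale increment of $F$ therefore has $L^q$ norm at most $2\|F-F^i\|_q$. There are at most $CK|A\cup B|$ cells, so the inequalities of Burkholder and Minkowski finish the proof.
\end{proof}

\begin{lemma}\label{lem:animal}
Tile $\T$ by cubes of side $M$, and let $W\ge0$ be a random function that is constant on each tile. Suppose that for every $t>0$ and every set $\mathcal S$ of tiles,
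\[
\bP(W>t\text{ on all tiles of }\mathcal S)\le\big(M^d(\beta/t)^q\big)^{|\mathcal S|}.
\]
Then $\E\cM(W)\le C\beta M^{1/4}$.
\end{lemma}

\begin{proof}
First let $\mathcal B$ be a random subset of a discrete torus, with $\bP(\mathcal S\subset\mathcal B)\le p^{|\mathcal S|}$ for all $\mathcal S$. Let $0<y\le1$. Suppose that a connected set $\Gamma\ni0$ contains $k>y|\Gamma|$ points of $\mathcal B$. A tour around a spanning tree of $\Gamma$ lists them as $b_1,\dots,b_k$ with $\sum_i\|b_i-b_{i-1}\|_1\le2k/y$, where $b_0=0$. The number of such lists is at most
\[
e^{2k}\Big(\sum_{z\in\Z^d}e^{-y\|z\|_1}\Big)^k\le(Cy^{-d})^k .
\]
Summing over $k\ge1$ gives $\bP(\cM(1_{\mathcal B})>y)\le\min(1,Cpy^{-d})$. Hence $\E\cM(1_{\mathcal B})\le Cp^{1/d}$.

A connected set $\Gamma$ of blocks meets a connected set of at most $|\Gamma|$ tiles, and each tile has $M^d$ blocks. Applying the previous bound to the torus of tiles gives
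\[
\E\cM(1_{\{W>t\}})\le\min\big(1,\,CM^{d+1}(\beta/t)^{q/d}\big).
\]
Finally, $\cM(W)\le\int_0^\infty\cM(1_{\{W>t\}})\,dt$, and $d(d+1)/q=1/4$.
\end{proof}

We record the irregularity of the member counts in
\[
w_0(b)=K^{3/2}+K|n_b-\kappa|+\sum_{u\in\cs_b}|\deg u-K| .
\]
Poisson moment bounds give $\|w_0(b)\|_q\le CK^{3/2}$. The blocks split into boundedly many classes, within each of which these variables are independent. Lemma \ref{lem:animal} with $M=1$, applied to each class, gives
\begin{equation}\label{eq:w0}
\E\cM(w_0)\le CK^{3/2}.
\end{equation}

\subsection{An additive decomposition of the likelihood}

View $\T$ as $\{0,\dots,N-1\}^d$. Fix an order of the blocks in which every dyadic cube is an interval. Translating the order and the cubes by $z\in\T$ gives $N^d$ orders in all. For one such order and an interval $I$, let $I^<$ be the set of blocks that precede $I$. Define
\[
\eta(I)=\Phi(I^<\cup I)-\Phi(I^<),\qquad \xi(I)=-\log\bP(\xs_I\mid G,\xs_{I^<}).
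\]
Here $\bP(\xs_I\mid\cdot)$ is the conditional probability of the realized labels. Conditional laws on null histories are chosen arbitrarily. By the chain rule, $\eta(I)$ and $\xi(I)$ are the sums of their values on the blocks of $I$. We extend them additively to all sets of blocks. A third additive function is
\[
\omega(A)=\log\pi_A(\cs_A)+\log L(\cs_A)+\tfrac12\log L(\cs_A,\cs_{A^c}).
\]
Put $\zeta=\omega+\xi-\eta$. Bayes' rule says that $\zeta(\T)=0$. Let $\bar\eta,\bar\xi,\bar\zeta$ be the averages over the $N^d$ orders. These fields are stationary, so $\E\bar\zeta(b)=0$ for every $b$.

The additive functions control regions of arbitrary shape.

\begin{lemma}\label{lem:dom}
For every fixed $A\subset\T$, each of the following has expectation at most $1$:
\[
e^{\Phi(A)-\bar\eta(A)},\qquad e^{-\bar\eta(A)},\qquad e^{-\bar\xi(A)}\big/\bP(\xs_A\mid G,\xs_{A^c}).
\]
\end{lemma}

\begin{proof}
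By Jensen's inequality it suffices to treat one order. Reveal the observations block by block, so that step $b$ has true conditional density $e^{\eta(b)}$. For $b\in A$, another conditional density for this step is $\exp[\Phi((b^<\cup b)\cap A)-\Phi(b^<\cap A)]$, and the product of these is $e^{\Phi(A)}$. The constant $1$ is also a density. So (F1) gives the first two claims.

For the third, fix $G$ and $\xs_{A^c}$. As a function of $\xs_A$, the product $e^{-\xi(A)}=\prod_{b\in A}\bP(\xs_b\mid G,\xs_{b^<})$ sums to one. So (F1) applies again.
\end{proof}

The next proposition is the heart of the proof. Although $\bar\zeta(A)$ is a sum over the volume of $A$, it is bounded by a small multiple of the surface cost, for all $A$ at once.

\begin{proposition}\label{prop:rigid}
There is a random $w_1:\T\to[0,\infty)$ such that $|\bar\zeta(A)|\le w_1(\partial A)$ for all $A\subset\T$, and $\E\cM(w_1)\le C\delta_0K^2$.
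\end{proposition}

\begin{proof}
\emph{Step 1: reduction to cubes.} Fix an order and let $f=\zeta-\E\zeta$, so that $f(\T)=0$. Say that a dyadic cube $I$ has level $j$ if its side is $2^j$. Let $I'$ be its parent, and let $\alpha_I=|A\cap I|/|I|$. Then
\[
f(A)=\sum_{j=0}^{J-1}\ \sum_{I\text{ of level }j}(\alpha_I-\alpha_{I'})f(I).
\]
The discrete $L^1$ Poincar\'e inequality on $I'$ gives $\sum_{b\in I'}|1_A(b)-\alpha_{I'}|\le C2^j|\partial A\cap I'|$. Therefore $|\alpha_I-\alpha_{I'}|\le C2^{-j(d-1)}|\partial A\cap I'|$. It follows that $|f(A)|\le w(\partial A)$, where
\begin{equation}\label{eq:w}
w(b)=C\sum_{j=0}^{J-1}2^{-j(d-1)}\sum_{I\text{ of level }j,\ I'\ni b}|f(I)| .
\end{equation}
Let $w_1$ be the average of $w$ over the orders. Since $\E\bar\zeta=0$, the first assertion follows.

\emph{Step 2: local bounds from both sides.} Choose $k$ with $2^k\le K^{1/(2d)}<2^{k+1}$. Fix a level $j$, and set
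\[
k_j=k+\lfloor j/10\rfloor,\qquad M=M_j=\min(2^{j+k_j},N).
\]
Call the dyadic cubes of side $M$ \emph{tiles}. Color the tiles by the parities of their coordinates. As $M>2r$, distinct tiles of one color have disjoint $r$-neighborhoods. For a cube $I$ of level $j$ inside a tile $R$, let $I_R=I^<\cap R$ and define
\begin{align*}
\eta^-(I)&=\Phi(I_R\cup I)-\Phi(I_R), & \xi^+(I)&=-\log\bP(\xs_I\mid V_R,Y_R,\xs_{I_R}),\\
\eta^+(I)&=\Phi(I_R\cup I,R^<)-\Phi(I_R,R^<), & \xi^-(I)&=-\log\bP(\xs_I\mid G,\xs_{I_R},\xs_{R^c}).
\end{align*}
We claim that if $X$ is any one of the four differences
\begin{equation}\label{eq:four}
\eta^--\eta,\qquad \eta-\eta^+,\qquad \xi-\xi^+,\qquad \xi^--\xi,
\end{equation}
and $\mathcal I$ is a fixed family of level-$j$ cubes lying in tiles of one color, then
\begin{equation}\label{eq:prod}
\E\exp\sum_{I\in\mathcal I}X(I)\le1 .
\end{equation}
Each case is (F1), with the data revealed as follows.
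\begin{enumerate}
\item Reveal the observations in order. The true density at step $I$ is $e^{\eta(I)}$, and we compare it with $e^{\eta^-(I)}$.
\item Do the same, but reveal the labels of each tile as soon as the tile is finished. The true density is now $e^{\eta^+(I)}$, and we compare it with $e^{\eta(I)}$.
\item Reveal $G$, and then the labels in order. The true probability is $e^{-\xi(I)}$, and we compare it with $e^{-\xi^+(I)}$.
\item Reveal $G$ and all labels outside the tiles of the given color, and then the remaining labels in order. These tiles are not visible to each other, so the true probability is $e^{-\xi^-(I)}$. We compare it with $e^{-\xi(I)}$.
\end{enumerate}

Set $\zeta^+=\omega+\xi^+-\eta^-$ and $\zeta^-=\omega+\xi^--\eta^+$. By \eqref{eq:prod} and Jensen's inequality, $\E\zeta^-(I)\le\E\zeta(I)\le\E\zeta^+(I)$. With $g(I)=\E\zeta^+(I)-\E\zeta^-(I)\ge0$, we obtain
\begin{equation}\label{eq:split}
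|f(I)|\le g(I)+\sum_{\pm}|\zeta^\pm(I)-\E\zeta^\pm(I)|+\sum_{X\text{ in }\eqref{eq:four}}X(I)_+ .
\end{equation}

\emph{Step 3: the deterministic term.} The sums over the cubes $I$ of a tile $R$ telescope:
\begin{align*}
\sum_{I\subset R}(\eta^+-\eta^-)(I)&=\Phi(R,R^<)-\Phi(R),\\
\sum_{I\subset R}(\xi^+-\xi^-)(I)&=\log L(\cs_R,\cs_{R^c})-\Phi(R,R^c)+\Phi(R).
\end{align*}
By (F2), $\sum_{I\subset R}g(I)\le2D\,\E e(\cs_R,\cs_{R^c})\le CK^2M^{d-1}$. If $M=N$, then $g=0$.

Averaging over the orders makes the position of $b$ uniform relative to the cubes. The level-$j$ contribution of $g$ to $w_1(b)$ is therefore the same for all $b$, and is at most
\[
C2^{-j(d-1)}\cdot2^{(j+1)d}\cdot K^2/2^{j+k_j}\le CK^22^{-k_j}.
\]
The sum over $j$ is at most $CK^22^{-k}\le C\delta_0K^2$.

\emph{Step 4: the random terms.} The variables $\zeta^\pm(I)$ depend only on the data and labels in $R^{(r)}$. They are linear combinations of boundedly many functionals from Lemma \ref{lem:conc}, supported in $R^{(r)}$. For $\eta^\pm$ and $\omega$ this is immediate. For $\xi^\pm$, let $A=R\setminus(I_R\cup I)$, and let $B=I_R$ for $\xi^+$ and $B=I_R\cup(R^{(r)}\setminus R)$ for $\xi^-$. Then
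\[
\xi^\pm(I)=\Phi(A\cup I,B)-\Phi(A,B\cup I)-\log\big[\pi_I(\cs_I)L(\cs_I)L(\cs_I,\cs_B)\big].
\]
Hence $\|\zeta^\pm(I)-\E\zeta^\pm(I)\|_q\le\beta:=CK^{3/2}M^{d/2}$.

Take one of the six random terms in \eqref{eq:split} and one color. On each tile of that color, let $W$ be the maximum of that term over the cubes $I$ of the tile. Let $W=0$ on the other tiles. Then $W$ satisfies the hypothesis of Lemma \ref{lem:animal}. For the first two terms, use Markov's inequality and independence across tiles. For the other four, apply \eqref{eq:prod} to each choice of one cube per tile, and use $e^{-t}\le(q/t)^q$. So $\E\cM(W)\le CK^{3/2}M^{d/2+1/4}$.

Each parent $I'$ lies in a single tile, and $\cM$ is convex and subadditive. By \eqref{eq:w}, the random terms contribute to $\E\cM(w_1)$ at most
\[
CK^{3/2}\,2^{k(d/2+1/4)}\sum_{j\ge0}2^{-j(d-1)+1.1j(d/2+1/4)} .
\]
The series converges because $d\ge3$. The prefactor is at most $CK^{7/4+1/(8d)}\le CK^{2-1/(2d)}$.
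\end{proof}

Set $\Theta=K^{7/4}+\cM(w_0+w_1)$. By \eqref{eq:w0} and Proposition \ref{prop:rigid},
\begin{equation}\label{eq:Theta}
\E\Theta\le C\delta_0K^2 .
\end{equation}

\subsection{The cost of an interface}

Let $\Lambda$ be either $\T$ or a fixed cube of blocks. The second case is needed only for Theorem \ref{thm:radius}. Given $G$, draw $\widetilde C\subset V_\Lambda$ with probability $\pi_\Lambda(\widetilde C)L(\widetilde C)/Z_\Lambda(\emptyset)$, independently of $\cs$. Define
\[
S=\cs\cap\widetilde C,\qquad U=\cs\setminus\widetilde C,\qquad \Delta=\bar\eta(\Lambda)-\Phi(\Lambda).
\]
Thus $S$ is the set of members that the sample finds, and $U$ is the set that it misses. Subscripts restrict these sets to regions. If $\Lambda=\T$, then $\Delta=0$.

Call $(A,\Gamma,B,\hG)$ \emph{admissible} if $A,\Gamma,B$ partition $\T$, $\Gamma\neq\emptyset$, $A\subset\Lambda$, the distance from $A$ to $B$ exceeds $r$, and $\hG$ is a connected set containing $\Gamma\cup\{0\}$. One should think of $A$ as recovered, $B$ as not recovered, and $\Gamma$ as the interface.

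\begin{lemma}\label{lem:energy}
There is an event $\cG$ with $\bP(\cG^c)\le Ce^{-K/2}$ on which every admissible tuple satisfies
\begin{equation}\label{eq:energy}
e(S_\Gamma,U_\Gamma)\le C\Big[e(U_\Gamma,\cs_A)+e(S_\Gamma,\cs_B)+\Delta_++\Theta|\hG|\Big].
\end{equation}
If $\Lambda=\T$, then on $\cG$ we also have
\begin{equation}\label{eq:global}
(DK/2-H)\,|S|\ge\Phi(\T)-Cw_0(\T).
\end{equation}
\end{lemma}

\begin{proof}
Fix an admissible tuple. Put $t=K|\hG|$, $t'=t+|\cs_\Gamma|$ and $\theta=K^{-1/2}$. For $x\subset\cs_\Gamma$, let $Z[x]$ be the part of the sum $Z_\Lambda(\emptyset)$ that comes from sets whose intersection with $\cs_\Gamma$ is $x$. Each of the following statements fails with probability at most $Ce^{-t}$.

\begin{enumerate}
\item[(i)] $\Phi(\Lambda)\le\log Z[S_\Gamma]+t'$.

Indeed, $S_\Gamma$ equals $x$ with conditional probability $Z[x]/Z_\Lambda(\emptyset)$, and there are $2^{|\cs_\Gamma|}$ choices of $x$.

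\item[(ii)] For all $x\subset\cs_\Gamma$,
\[
\log Z[x]\le-H|x|+\log L(x)+\log Z_A(x)+\Phi(B\cap\Lambda)+\chi\,e(x,\cs_B)+t' .
\]
To see this, condition on $V$ and $\xs$. Average over the observations that touch $V_\Gamma\setminus\cs$, and over those between $\cs_\Gamma$ and $V_B$. Each averaged factor has mean $1$, except that pairs in $x\times\cs_B$ have mean $1+\chi$. No pair joins $A$ to $B$. The prior weights on $\Gamma\cap\Lambda$ sum to at most $\rho^{|x|}$. So the average of $Z[x]$ is at most $\rho^{|x|}L(x)Z_A(x)Z_{B\cap\Lambda}(\emptyset)(1+\chi)^{e(x,\cs_B)}$. Now apply Markov's inequality and a union bound over $x$.

\item[(iii)] For all $x\subset\cs_\Gamma$, $\log Z_A(x)\le\Phi(A,\Gamma)+t'$.

Given $V$ and $\xs_\Gamma$, both $Z_A(x)$ and $Z_A(\cs_\Gamma)$ are densities for the observations inside $A$ and between $A$ and $\Gamma$. The second is the true one, so (F1) and a union bound apply.

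\item[(iv)] For all $x\subset\cs_\Gamma$, $\log L(x)\le(D+C\theta)e(x)+t'/\theta$. Also $\log L(\cs_A,\cs_\Gamma)\le(D+C\theta)e(\cs_A,\cs_\Gamma)+t/\theta$.

These are Chernoff bounds, since \eqref{eq:expmom} gives $\E_P\ell^\theta\le\exp(\theta D+C\theta^2)$.

\item[(v)] $\Phi(B\cap\Lambda)\le\bar\eta(B\cap\Lambda)+t$, $\ \bar\eta(\Gamma\cap\Lambda)\ge-t$, and $-\log\bP(\xs_A\mid G,\xs_{A^c})\le\bar\xi(A)+t$.

These follow from Lemma \ref{lem:dom}.
\end{enumerate}

There are at most $C^i$ admissible tuples with $|\hG|=i$. Indeed, there are at most $C^i$ choices of $\hG$ and $\Gamma$, and $A$ is a union of some of the at most $2di$ components of $\T\setminus\Gamma$. Let $\cG$ be the event that (i)--(v) hold for all tuples. Then $\bP(\cG^c)\le\sum_{i\ge1}C^{i+1}e^{-Ki}\le Ce^{-K/2}$.

We now work on $\cG$. By Bayes' rule and the definition of $\Delta$,
\begin{align*}
\Phi(A,\Gamma)&=\omega(A)+\tfrac12\log L(\cs_A,\cs_\Gamma)-\log\bP(\xs_A\mid G,\xs_{A^c}),\\
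\Phi(\Lambda)&=\bar\eta(A)+\bar\eta(B\cap\Lambda)+\bar\eta(\Gamma\cap\Lambda)-\Delta .
\end{align*}
The error terms $t'/\theta$ and $\theta\sum_{u\in\cs_\Gamma}\deg u$ are at most $Cw_0(\hG)$. Combining (i)--(v) with $x=S_\Gamma$ therefore gives
\begin{equation}\label{eq:raw}
H|S_\Gamma|-De(S_\Gamma)-\tfrac D2e(\cs_A,\cs_\Gamma)\le\bar\zeta(A)+\Delta-\bar\eta(\Gamma\cap\Lambda)+\chi\,e(S_\Gamma,\cs_B)+Cw_0(\hG).
\end{equation}
Counting the members visible to each vertex of $S_\Gamma$ gives
\begin{equation}\label{eq:deg}
2e(S_\Gamma)+e(S_\Gamma,U_\Gamma)+e(S_\Gamma,\cs_A)\le\sum_{u\in S_\Gamma}\deg u\le K|S_\Gamma|+w_0(\Gamma).
\end{equation}
For $\Gamma=\Lambda=\T$, we have $\bar\eta(\T)=\Phi(\T)$, and \eqref{eq:raw} and \eqref{eq:deg} give \eqref{eq:global}.

In general, \eqref{eq:window} shows that replacing $H$ by $DK/2$ in \eqref{eq:raw} costs at most $2\varepsilon H|\cs_\Gamma|\le C\Theta|\hG|$. After this replacement, \eqref{eq:deg} bounds the left side of \eqref{eq:raw} from below by
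\[
\tfrac D2\big[e(S_\Gamma,U_\Gamma)-e(U_\Gamma,\cs_A)-w_0(\Gamma)\big].
\]
On the right side, $\partial A\subset\Gamma$, so $\bar\zeta(A)\le w_1(\hG)\le\Theta|\hG|$. Also $-\bar\eta(\Gamma\cap\Lambda)\le t\le\Theta|\hG|$. This proves \eqref{eq:energy}.
\end{proof}

\subsection{Contours}

Define the \emph{phase} and the \emph{minority count} of a block by
\[
\varphi(b)=1\{|S_b|>|U_b|\},\qquad \mu_b=\min(|S_b|,|U_b|).
\]
A bond is \emph{active} if its two blocks have different phases. For every block $b$, we have $|S_b||U_b|\ge\mu_bn_b/2\ge\kappa\mu_b/2-Cw_0(b)$. For an active bond with $\varphi(b)=1$ and $\varphi(b')=0$, we have $|S_b||U_{b'}|\ge n_bn_{b'}/4\ge\kappa^2/4-Cw_0(b)-Cw_0(b')$. All of these products count visible pairs, and no pair is counted twice. Hence, for any $\Gamma$,
\begin{equation}\label{eq:lower}
K^2\cdot\#\{\text{active bonds inside }\Gamma\}+K\sum_{b\in\Gamma}\mu_b\le Ce(S_\Gamma,U_\Gamma)+Cw_0(\Gamma).
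\end{equation}

Let $r_0=i_0r$, where the integer $i_0$ is chosen in the next lemma. Take all blocks that belong to active bonds, and link two of them if their distance is at most $r_0+1$. The resulting components are the \emph{contours}. For a contour $\gamma$, the set $\gamma^{(r_0)}$ is connected and meets no other contour.

A \emph{separation} is a pair $(\gamma,\psi)$, where $\gamma$ is a nonempty union of contours and $\psi:\T\to\Z$ has three properties: $\psi=\varphi$ on $\gamma^{(r_0)}$; $\psi$ changes only along bonds inside $\gamma$; and $\psi=0$ outside $\Lambda$. Walking from any block until it first meets $\gamma$ shows that $\psi$ takes values in $\{0,1\}$.

\begin{lemma}\label{lem:contour}
There is $i_0=i_0(d,P,Q)$ such that the following holds on $\cG$. For every separation $(\gamma,\psi)$ and every connected $\hG\supset\gamma^{(r_0)}\cup\{0\}$,
\[
K^2|\gamma|\le C\big(\Delta_++\Theta|\hG|\big).
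\]
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $i_0$. For $0\le i\le i_0$, set
\[
\Gamma_i=\gamma^{(ir)},\qquad A_i=\{\psi=1\}\setminus\Gamma_i,\qquad B_i=\{\psi=0\}\setminus\Gamma_i,\qquad a_i=K^2|\gamma|+K\sum_{b\in\Gamma_i}\mu_b .
\]
Let $i\ge1$. The $r$-neighborhood of a block outside $\Gamma_i$ does not meet $\gamma$, so $\psi$ is constant on it. This has two consequences. First, $(A_i,\Gamma_i,B_i,\hG)$ is admissible. Second, a block $b\in\Gamma_i$ within distance $r$ of $A_i$ has $\varphi(b)=1$, so that $|U_b|=\mu_b$. Likewise, a block $b\in\Gamma_i$ within distance $r$ of $B_i$ has $|S_b|=\mu_b$. Blocks of both kinds lie outside $\Gamma_{i-1}$. Therefore
\[
e(U_{\Gamma_i},\cs_{A_i})+e(S_{\Gamma_i},\cs_{B_i})\le a_i-a_{i-1}+w_0(\hG).
\]
There are at least $|\gamma|/2$ active bonds inside $\gamma$. With $\mathcal E=\Delta_++\Theta|\hG|$, inequalities \eqref{eq:energy} and \eqref{eq:lower} give
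\[
a_i\le C_1(a_i-a_{i-1})+C_1\mathcal E
\]
for some constant $C_1\ge1$.

Suppose that $\mathcal E\le K^2|\gamma|/(2C_1)$. Then $C_1\mathcal E\le a_i/2$, and so $a_i\ge(1+\frac1{2C_1})a_{i-1}$. It follows that
\[
\Big(1+\frac1{2C_1}\Big)^{i_0}K^2|\gamma|\le a_{i_0}\le K^2|\gamma|+K\kappa|\Gamma_{i_0}|+w_0(\hG)\le C(i_0r)^dK^2|\gamma| .
\]
We fix $i_0$ so large that this is impossible. Then $K^2|\gamma|<2C_1\mathcal E$.
\end{proof}

Call a contour \emph{small} if it lies in a cube of side $N/2$, and \emph{large} otherwise. Let $\gamma$ be small. Consider the function on oriented bonds that equals the increment of $\varphi$ on bonds inside $\gamma$, and equals zero elsewhere. The active bonds of a unit square all belong to one contour, so this function sums to zero around every unit square. Its support does not wrap around the torus. It is therefore the gradient of a function $\psi_\gamma:\T\to\Z$ that vanishes outside the bounding box of $\gamma$. We write $\Int(\gamma)=\{\psi_\gamma\ne0\}$. Two properties follow from the connectedness of the neighborhoods:
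\begin{equation}\label{eq:const}
\begin{gathered}
\psi_\gamma-\varphi\text{ is constant on }\gamma^{(r_0)};\\
\psi_\gamma\text{ is constant on the $r_0$-neighborhood of any other contour.}
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:gap}
Let $\Lambda=\T$. For every $\lambda$ in the window, there is a random variable $\varphi_\infty\in\{0,1\}$ with
\[
\E\Big|\frac{|S|}{\kappa N^d}-\varphi_\infty\Big|\le C\delta_0 .
\]
\end{proposition}

\begin{proof}
Let $\psi_\infty=\varphi-\sum_{\gamma\text{ small}}\psi_\gamma$. Set $\varphi_\infty=1$ if $\psi_\infty\equiv1$, and $\varphi_\infty=0$ otherwise. This definition is invariant under translations.

Suppose that large contours exist, and let $\gamma_\infty$ be their union. A large contour does not fit in the bounding box of a small one. By \eqref{eq:const}, every $\psi_\gamma$ then vanishes on $\gamma_\infty^{(r_0)}$. So $(\gamma_\infty,\psi_\infty)$ is a separation. Each large contour has at least $cN$ blocks. Joining each of them to $0$ by a path gives a connected set $\hG\supset\gamma_\infty^{(r_0)}\cup\{0\}$ with $|\hG|\le C|\gamma_\infty|$.

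Suppose next that $0\in\Int(\gamma)$ for a small contour $\gamma$. By \eqref{eq:const}, adding a constant to $\psi_\gamma$ gives a separation. The block $0$ lies in the bounding box of $\gamma$, whose sides are at most $C|\gamma|$. So again there is a connected set $\hG\supset\gamma^{(r_0)}\cup\{0\}$ with $|\hG|\le C|\gamma|$.

Since $\Delta=0$, Lemma \ref{lem:contour} shows that on $\cG$ either situation forces $\Theta\ge cK^2$. If neither occurs, then $\psi_\infty$ is constant and equal to $\varphi(0)$. By \eqref{eq:Theta} and stationarity,
\[
\bP(\varphi(b)\ne\varphi_\infty)\le C\delta_0\qquad\text{for every }b .
\]
Taking $\Gamma=\T$ in \eqref{eq:energy} and \eqref{eq:lower} gives $K\sum_b\mu_b\le C\Theta N^d$ on $\cG$. Off $\cG$, use $\mu_b\le n_b$ and Cauchy--Schwarz. We obtain $\E\mu_b\le C\delta_0\kappa$. The proposition now follows by averaging the inequality
\[
\big||S_b|-\kappa\varphi_\infty\big|\le\mu_b+|n_b-\kappa|+\kappa|\varphi(b)-\varphi_\infty|
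\]
over $b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:high}}

For regular $\lambda$ in the window, let $\mathsf q(\lambda)=1-(1-\rho)m(\lambda)$. This is nondecreasing in $\lambda$. Since $\kappa N^d=\lambda\rho n$, Lemma \ref{lem:overlap} and Proposition \ref{prop:gap} give
\begin{equation}\label{eq:gap}
\mathsf q(\lambda)\in[0,C\delta_0]\cup[1-C\delta_0,1].
\end{equation}

Next we examine the two ends of the window. We have $\E\Phi(\T)\ge0$, since it is a Kullback--Leibler divergence. Keeping only the term $x=\cs$ of the partition function gives
\[
\E\Phi(\T)\ge\E\omega(\T)\ge N^d\kappa\,(DK/2-H-1).
\]
After division by $N^d$, every term in \eqref{eq:global} has $L^2$ norm at most $CK^2$. For $\Phi(\T)$ this follows from (F3) and Lemma \ref{lem:conc}. The event $\cG^c$ is therefore negligible when we take expectations in \eqref{eq:global}. Letting $N\to\infty$, we get
\[
(DK/2-H)\,\kappa\,\mathsf q(\lambda)\ge\kappa\max(0,\,DK/2-H)-CK^{3/2}.
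\]
If $\lambda\le(1-\varepsilon)\lambda_0$, then $DK/2-H\le-H^{3/4}$, and so $\mathsf q(\lambda)\le CH^{-1/4}$. If $\lambda\ge(1+\varepsilon)\lambda_0$, then $DK/2-H\ge H^{3/4}$, and so $\mathsf q(\lambda)\ge1-CH^{-1/4}$.

Let $\lambda_c$ be the supremum of the regular $\lambda$ in the window with $\mathsf q(\lambda)<1/2$. Regular points are dense, so $|\lambda_c/\lambda_0-1|\le\varepsilon$. By \eqref{eq:gap}, we have $m\ge1-C\delta_0$ at regular points of the window below $\lambda_c$, and $m\le C\delta_0$ at those above it. Monotonicity of $\um$ and $\om$ extends these bounds to (a) and (b).

For (c), fix $s$. By (a), $\om_s\ge1-\delta$ below $\lambda_c$. By (b), $\um_s\le\delta$ above $\lambda_c$. Both functions are continuous, so both inequalities hold at $\lambda_c$. Now let $s\to\infty$. \qed

\section{Proof of the Critical Range}

We prove Theorem \ref{thm:radius}. The intensities $\lambda=(1+h)\lambda_c$ and $\lambda_-=(1-h)\lambda_c$ both lie in the window.

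\subsection{Upper bound}

The bound is trivial for $s<2$. For $\lambda'\in(\lambda_c,\lambda)$, we have $\om_s(\lambda')\ge\om_s(\lambda)$ and $\um_s(\lambda')\le\delta$. So \eqref{eq:area2} gives $h\lambda_c(\om_s(\lambda)-\delta)\le C\rho\lambda^2/s$. Since $\rho\lambda\le CH$, the upper bound follows.

\subsection{Lower bound}

Let $\sigma$ be the least power of two with $\sigma\ge4ds$. Take $\Lambda=\{0,\dots,\sigma-1\}^d\subset\T$, with $N$ much larger than $\sigma$. A fraction at least $2^{-d}$ of the points $u\in\Lambda$ satisfy $u+\Lambda_s\subset\Lambda$. For such a point, $\E(p^-_{u,\Lambda})^2\ge\E(p_s^-)^2\ge\rho(1-\om_s(\lambda))$. Hence $\E|S|\ge2^{-d}\kappa\sigma^d(1-\om_s(\lambda))$, and it suffices to prove
\begin{equation}\label{eq:goal}
\E|S|\le C(\delta_0+h\sigma)\,\kappa\sigma^d .
\end{equation}

\emph{Step 1: the defect $\Delta$ is small.} By stationarity,
\[
\E\Delta=(\sigma/N)^d\,\E\Phi(\T)-\E\Phi(\Lambda).
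\]
We first evaluate this at intensity $\lambda_-$. Tile $\T$ by copies of $\Lambda$, and add the observations between different copies one at a time. Suppose that, just before $Y_{uv}$ is added, the event $\{u,v\in\cs\}$ has posterior probability $p$. The conditional mean increase of the log-density is then the divergence of $pP+(1-p)Q$ from $Q$, which is at most $\chi p^2$. Given $V$, Jensen's inequality bounds $\E p^2$ by $\E[\bP(u,v\in\cs\mid G)^2]$. This is the probability that $u$ and $v$ both lie in $S'$, the intersection of $\cs$ with a posterior sample on the whole torus.

At most $CN^d/\sigma$ blocks are within distance $r$ of another copy. By Theorem \ref{thm:high}(a), $\E|S'_b|\le C\delta_0\kappa$ for large $N$. Therefore, at $\lambda_-$,
\[
\E\Phi(\T)-(N/\sigma)^d\,\E\Phi(\Lambda)\le\frac{CN^d}{\sigma}\,\E\big[K|S'_b|+w_0(b)\big]\le\frac{C\delta_0K^2N^d}{\sigma}.
\]
Now raise the intensity to $\lambda$. By (F3), $\E\Phi(\Lambda)$ does not decrease, and $\E\Phi(\T)$ increases by at most $C(\lambda-\lambda_-)\rho KN^d\le ChK^2N^d$. Lemma \ref{lem:dom} gives $\E e^{-\Delta}\le1$, so the negative part of $\Delta$ has mean at most $1$. We conclude that, at intensity $\lambda$,
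\begin{equation}\label{eq:y}
y:=\frac{\Delta_+}{K^2\sigma^{d-1}}\qquad\text{satisfies}\qquad\E y\le C(\delta_0+h\sigma).
\end{equation}

\emph{Step 2: external contours cover the recovered phase.} Since $\varphi=0$ outside $\Lambda$, all contours are small, every $\Int(\gamma)$ lies in $\Lambda$, and $\varphi=\sum_\gamma\psi_\gamma$. Call $\gamma$ \emph{external} if $\gamma^{(r_0)}$ meets the interior of no other contour. Any nonempty union of external contours, together with the sum of their functions $\psi_\gamma$, is a separation.

We claim that every block $b$ with $\varphi(b)=1$ lies in the interior of an external contour. Among the contours whose interior contains $b$, let $\gamma$ be one that reaches farthest in the first coordinate. Suppose that $\gamma^{(r_0)}$ meets $\Int(\gamma')$ for some $\gamma'\ne\gamma$. By \eqref{eq:const}, $\gamma^{(r_0)}\subset\Int(\gamma')$, so $\gamma'$ reaches strictly farther than $\gamma$. Then $\gamma'\not\subset\Int(\gamma)$, and \eqref{eq:const} shows that $\gamma'$ is disjoint from $\Int(\gamma)$. Walk from $b$ inside $\Int(\gamma)$ to a block of $\gamma$. The walk avoids $\gamma'$ and ends in $\Int(\gamma')$. So $b\in\Int(\gamma')$, which contradicts the choice of $\gamma$.

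\emph{Step 3: external contours enclose little volume.} For $\tau=1,2,4,\dots$, let $\gamma_\tau$ be the union of the external contours with at least $\tau$ blocks. If $\tau\le\sigma$, take the grid of axis-parallel lines in $\Lambda$ with spacing $\tau$ that passes through $0$. If $\tau>\sigma$, take the single block $0$. Join each contour of $\gamma_\tau$ to this set by a path of length at most $C\tau$. When $\gamma_\tau\neq\emptyset$, this produces a connected set $\hG\supset\gamma_\tau^{(r_0)}\cup\{0\}$ with $|\hG|\le C(|\gamma_\tau|+\sigma^d\tau^{1-d})$.

Let $\vartheta=\Theta/K^2$. We work on the event $\cG\cap\{\vartheta\le c\}\cap\{y\le1\}$, with $c$ small. Lemma \ref{lem:contour} gives
\[
|\gamma_\tau|\le C\big(y\,\sigma^{d-1}+\vartheta\,\sigma^d\tau^{1-d}\big).
\]
A nonempty $\gamma_\tau$ has at least $\tau$ blocks, so $\gamma_\tau$ is empty unless $\tau\le C\sigma^{d-1}$. The isoperimetric inequality gives $|\Int(\gamma)|\le C|\gamma|^{d/(d-1)}$. With Step 2, this yields
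\[
|\{\varphi=1\}|\le C\sum_{\tau\le C\sigma^{d-1}}\tau^{1/(d-1)}|\gamma_\tau|\le C(y+\vartheta)\,\sigma^d .
\]
Off the event, use $|\{\varphi=1\}|\le\sigma^d$. By \eqref{eq:Theta} and \eqref{eq:y}, we get $\E|\{\varphi=1\}|\le C(\delta_0+h\sigma)\sigma^d$.

Finally, apply \eqref{eq:energy} and \eqref{eq:lower} with $A=\emptyset$ and $\Gamma=\hG=\Lambda^{(r)}$. Here $e(S_\Gamma,\cs_B)=0$, so on $\cG$ we have $K\sum_{b\in\Lambda}\mu_b\le C(\Delta_++\Theta\sigma^d)$. As before, $\cG^c$ is negligible. Since
\[
|S|\le\kappa\,|\{\varphi=1\}|+\sum_{b\in\Lambda}\big(\mu_b+|n_b-\kappa|\big),
\]
taking expectations proves \eqref{eq:goal}. \qed

\section{Conclusion}

We have determined in which dimensions the recovery of a rare hidden community at constant degree has a discontinuous threshold, for fixed $P\ne Q$ with finite $\chi^2$-divergence. The optimal error is continuous for $d\le2$. For $d\ge3$ and small $\rho$, it has an all-or-nothing jump at $\lambda_c\sim2\log(1/\rho)/(\rho\nu_dD)$. Just above the jump, local recovery takes a range of order $1/(\lambda-\lambda_c)$. These results apply to geometric PDS, including planted clique, and to geometric SL.

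Our proof for $d\ge3$ needs $\rho$ to be small, because Lemma \ref{lem:energy} compares one phase with perfect recovery and the other with no recovery. It is natural to ask whether the jump persists, at large constant degree, whenever the corresponding model on the complete graph has one. Proposition \ref{prop:rigid} uses little beyond Bayes' rule and concentration, so the missing ingredient appears to be an interface estimate between two partially informative phases. The same question is open for models with many symmetric communities.

\end{document}
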